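\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\hr}{\hat\rho_N}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Logarithmic Aging and Hysteresis in One-Matrix Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-matrix models with several wells have been proposed as glasses without disorder. This paper determines the large $N$ Langevin dynamics of their eigenvalue density on all time scales $t=e^{\beta Ns}$. The Dyson index is any $\beta\ge1$. The potential is any $C^2$ function with $V''$ bounded below and $\liminf_{|x|\to\infty}V'(x)/x>0$. The initial spectrum is bounded and has a limiting distribution. The density at time $e^{\beta Ns}$ converges to a deterministic $\rho_s$, which is continuous in $s$ and is fixed by two rules. It solves the Schwinger--Dyson equation and has no barrier lower than $s$ to a better position, and it never moves away from any solution that still has this property. The path starts at the long time limit of the free Fokker--Planck equation, which is shown to exist for all these potentials.

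For exponentially slow changes of the potential within this class I obtain a rate independent limit. In the two-cut phase of the symmetric $M^4$ model the order parameter decays on a logarithmic clock and shows hysteresis, and the final stage of the decay is given by an elliptic integral.
\end{abstract}

PACS: 02.10.Yn, 05.10.Gg, 64.70.P-

\section{Introduction}

Large matrices supply some of the simplest candidates for glasses whose Hamiltonian contains no randomness \cite{ckpr}. Deo \cite{deo} suggested that a single hermitian matrix in a double well is already glassy. The evidence was static: the large $N$ recurrence relations have many solutions, some of which break the symmetry of the potential \cite{bdjt,deo,deo2}. The ruggedness of the landscape was left open. A glass, however, is recognized by its dynamics. It relaxes more slowly as it gets older, and its state depends on its history. The question addressed here is whether a one-matrix model does this, and by what law. The solutions that matter for this question are those of the Schwinger--Dyson equation, which can have different densities. I make no claim about the number of solutions of the recurrence relations.

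Two ends of the problem have been studied. For times of order one the density follows the free Fokker--Planck equation \cite{rs,bs,llx,bo}. Its solutions are known to converge for uniformly convex potentials \cite{llx} and for a shallow quartic double well \cite{dgm}, while deep wells can trap mass forever \cite{bs}. In equilibrium, the tunnelling of single eigenvalues \cite{david} produces fluctuations of order one in the number of eigenvalues in each cut \cite{bde,shch,bg}. Between these regimes a finite fraction of the eigenvalues may have to tunnel, and as they do so they change the barriers. This places the problem outside the Freidlin--Wentzell theory \cite{fw}, which treats a fixed number of variables.

Theorem \ref{main} gives the whole evolution, for $\beta\ge1$, bounded initial spectra, and a class of $C^2$ potentials containing every confining polynomial. Nothing is assumed about the number of cuts, and cuts may appear, vanish or merge. Theorem \ref{driven} treats slow driving, and Theorem \ref{quartic} works out the double well. The physical picture is that of flux creep in superconductors \cite{ak}, and the limiting law resembles Moreau's sweeping process \cite{moreau}, with the Kolmogorov distance in place of a Hilbert norm.

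The proof uses the order preserving property of Dyson's Brownian motion \cite{sniady,bdll}, the entropy method of ref.~\cite{gpv}, and Kru\v zkov's idea of testing each solution against the frozen values of another \cite{kruzkov}. The main new step is Proposition \ref{trap}, which holds the dynamics near a metastable state for a quantified extra time beyond its nominal lifetime.

\section{Notations and Conventions}

Throughout, $\beta\ge1$, and for some $K,v>0$ and $L_0\ge1$,
\begin{equation}
V\in C^2(\mathbb R),\qquad V''\ge-2K,\qquad V'(x)/x\ge v\quad\text{for }|x|\ge L_0. \tag{A}
\end{equation}
Put $L_1=L_0+4/v$, $L_2=L_0+8/v$ and $C_0=2L_2\sqrt{2K}$. The eigenvalues $\lambda_1<\dots<\lambda_N$ obey
\begin{equation}\label{sde}
d\lambda_i=\sqrt{\frac2{\beta N}}\,dB_i+\Big(\frac1N\sum_{j\ne i}\frac1{\lambda_i-\lambda_j}-\frac12V'(\lambda_i)\Big)dt .
\end{equation}
For $\beta=2$ this is the spectrum of the Langevin dynamics of the hermitian model $e^{-N\,\mathrm{Tr}V(M)}dM$. Write $\hr(t)=\frac1N\sum_i\delta_{\lambda_i(t)}$. The initial condition satisfies
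\begin{equation}
\sup_{N,i}|\lambda_i(0)|<\infty,\qquad \hr(0)\to m\ \text{ weakly}. \tag{I}
\end{equation}

The drift in eq.~(\ref{sde}) is $-\nabla H$, where
\[
H=\frac12\sum_iV(\lambda_i)-\frac1N\sum_{i<j}\ln(\lambda_j-\lambda_i),\qquad \nabla^2H\ge-K .
\]
I use two standard facts \cite{rs,cl,llx,bo}. First, eq.~(\ref{sde}) has a unique strong solution, without collisions. It is reversible for the probability measure $\Pi\propto e^{-\beta NH}d\lambda$, with Dirichlet form $\cD(f)=\frac1{\beta N}\int|\nabla f|^2d\Pi$. Second, on bounded time intervals $\hr(t)$ converges in probability to a deterministic solution $m_t$ of the free Fokker--Planck equation
\begin{gather*}
\frac d{dt}\int f\,dm_t=\frac12A_{f'}(m_t),\qquad m_0=m,\\
A_\xi(\nu)=\iint\frac{\xi(x)-\xi(y)}{x-y}\,d\nu(x)d\nu(y)-\int V'\xi\,d\nu .
\end{gather*}
No smoothness of $m$ is needed, because two solutions of eq.~(\ref{sde}) with the same noise separate at most by a factor $e^{Kt}$.

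Let $F_\nu(x)=\nu((-\infty,x])$, and set
\[
d_+(\nu,\tilde\nu)=\sup_x(F_\nu-F_{\tilde\nu}),\qquad d(\nu,\tilde\nu)=\sup_x|F_\nu-F_{\tilde\nu}| .
\]
Write $\nu\succeq\tilde\nu$ if $d_+(\nu,\tilde\nu)=0$, that is, if $\nu$ lies to the right of $\tilde\nu$. The effective potential felt by one eigenvalue is
\[
\phi_\nu=\tfrac12V+U^\nu,\qquad U^\nu(x)=-\int\ln|x-y|\,d\nu(y).
\]
Let $\cS_0$ be the set of probability measures solving the Schwinger--Dyson equation: $A_\xi(\nu)=0$ for all $\xi\in C_c^\infty$. The \emph{depth} of $\nu\in\cS_0$ is the smallest climb that takes an eigenvalue to a strictly better position,
\begin{equation}\label{depth}
\Delta(\nu)=\inf\Big\{\max_{[y,z]}\phi_\nu-\phi_\nu(y):\ y\in\supp\nu,\ \phi_\nu(z)<\phi_\nu(y)\Big\}.
\end{equation}
Here $z$ may lie on either side of $y$, and $\inf\emptyset=\infty$. Put
\[
\cS_s=\{\nu\in\cS_0:\Delta(\nu)\ge s\}.
\]

\begin{lemma}\label{static}
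Every $\nu\in\cS_0$ is supported in $[-L_1,L_1]$ and has a continuous density, bounded uniformly in $\nu$. The function $\phi_\nu$ is $C^1$, with $\phi_\nu'=0$ on the support and $\phi_\nu''\ge-K$ off it. Moreover
\begin{equation}\label{Q}
Q_\nu(x):=\phi_\nu'(x)^2-\pi^2F_\nu'(x)^2=\frac{V'(x)^2}4-\int\frac{V'(x)-V'(y)}{x-y}\,d\nu(y).
\end{equation}
\end{lemma}

\begin{proof}
Let $X$ be smooth and bounded, vanish on $(-\infty,L_0]$, and satisfy $0\le X'\le1$. Take $\xi$ to be $X^k$ times a cutoff, and remove the cutoff. This gives
\[
v\int X^kd\nu\le\sum_{j=0}^{k-1}\int X^jd\nu\int X^{k-1-j}d\nu .
\]
By the Catalan recursion $\int X^kd\nu\le(4/v)^k$. Thus $X\le4/v$ on the support for every such $X$, so the support lies below $L_1$. The other side is the same.

We may now take $\xi(y)=1/(z-y)$. With $G(z)=\int d\nu(y)/(z-y)$ and $x=\mathrm{Re}\,z$,
\[
\Big(G(z)-\frac{V'(x)}2\Big)^2=\frac{V'(x)^2}4-\int\frac{V'(x)-V'(y)}{z-y}\,d\nu(y).
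\]
The right side is locally bounded, uniformly in $\nu$, and this bounds the density. By dominated convergence the right side is then continuous up to the real axis, where it is real. Its continuous square root therefore also extends continuously, and on the axis equals $-\phi_\nu'-i\pi F_\nu'$. This gives eq.~(\ref{Q}) and $\phi_\nu'F_\nu'=0$. Finally, $U^\nu$ is convex on each gap.
\end{proof}

Several consequences will be used without comment. The functions $d(\cdot,\nu)$, $\nu\in\cS_0$, are equicontinuous for weak convergence. On $\cS_0$ the potential $\phi_\nu$ depends continuously on $\nu$, so $\Delta$ is upper semicontinuous and each $\cS_s$ is compact for $d$. Also
\begin{equation}\label{outer}
\mathrm{sgn}(x)\,\phi_\nu'(x)\ge v/4\qquad\text{for }|x|\ge L_2 .
\end{equation}
The equilibrium measure is the only measure supported on the global minima of its own effective potential. By eq.~(\ref{outer}) all other members of $\cS_0$ have uniformly bounded depth, so for large $s$ only the equilibrium measure remains in $\cS_s$.

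The next three sections prove the following.

\begin{theorem}\label{main}
Let $\beta\ge1$ and assume {\rm(A)} and {\rm(I)}.

{\rm(a)} As $t\to\infty$, $m_t$ converges to some $\rho_0\in\cS_0$.

{\rm(b)} Exactly one family $(\rho_s)_{s\ge0}$ starts at $\rho_0$ and satisfies:
\begin{itemize}
\item[\rm(i)] $\rho_s\in\cS_s$ for all $s$;
\item[\rm(ii)] for every $s_0$ and every $\nu\in\cS_{s_0}$, the distance $d(\rho_s,\nu)$ is nonincreasing for $0\le s\le s_0$.
\end{itemize}
It does not depend on $\beta$, and $d(\rho_s,\rho_{s'})\le C_0|\sqrt s-\sqrt{s'}|$.

{\rm(c)} For every $S>0$ and every sequence $T_N\to\infty$,
\[
\sup_{T_N\le t\le e^{\beta NS}}d\big(\hr(t),\rho_{(\ln t)/(\beta N)}\big)\to0\qquad\text{in probability}.
\]
\end{theorem}

\section{Comparison Approach}

\subsection{Ordering of Trajectories}

In Lemmas \ref{order} and \ref{couple} the potential may depend on time, piecewise continuously, provided (A) holds with fixed constants. I compare $\lambda$ with a second system $\zeta_1<\dots<\zeta_n$ of $n=N-k$ particles,
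\begin{equation}\label{second}
d\zeta_i=\sqrt{\frac2{\beta N}}\,dB_{i+k}+\Big(\frac1N\sum_{j\le n,\,j\ne i}\frac1{\zeta_i-\zeta_j}+b_i(t)\Big)dt .
\end{equation}

\begin{lemma}\label{order}
Suppose $\zeta_i(0)\le\lambda_{i+k}(0)$ for all $i$. These inequalities persist as long as
\[
b_i\le-\frac12V'(\zeta_i)+\frac1N\sum_{j\le k}\frac1{\lambda_{i+k}-\lambda_j}\qquad\text{for all }i .
\]
\end{lemma}

\begin{proof}
The noise cancels in $\zeta_i-\lambda_{i+k}$. Let $w$ be the maximum of these differences, attained at $i$. For $j\ne i$ we have $\zeta_i-\zeta_j\ge\lambda_{i+k}-\lambda_{j+k}$. The two sides have the same sign, so their reciprocals are in the opposite order. Hence, almost everywhere on $\{w>0\}$,
\[
\dot w\le-\tfrac12\big(V'(\zeta_i)-V'(\lambda_{i+k})\big)\le Kw .
\]
Gronwall's inequality gives $w\le0$.
\end{proof}

The inequalities $\zeta_i\le\lambda_{i+k}$ are equivalent to
\begin{equation}\label{count}
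F_{\hr}(x)\le\frac kN+\frac1N\#\{i:\zeta_i\le x\}\qquad\text{for all }x .
\end{equation}

\subsection{A Stationary Fence}

The second system will be a Coulomb gas in equilibrium, shut into boxes. The right walls push to the left, which Lemma \ref{order} permits. The left walls must never be felt.

\begin{lemma}\label{fence}
Let $I_\alpha=[l_\alpha,r_\alpha]$ be finitely many disjoint intervals. On their union let $\nu$ be a measure with bounded density and $\nu(I_\alpha)>0$, and let $W$ be continuous. Suppose that $\psi=W+U^\nu$ is nonnegative, vanishes on $\supp\nu$, and satisfies $\psi(l_\alpha)>s\ge0$ for all $\alpha$. Let $W_N\in C^2$ tend uniformly to $W$, and let $n=\sum n_\alpha$ with $n_\alpha/N\to\nu(I_\alpha)$.

Then there is a system (\ref{second}) with $n_\alpha$ particles in $I_\alpha$ such that, for each $\varepsilon>0$, with probability tending to one,
\[
b_i(t)\le-W_N'(\zeta_i(t)),\qquad \Big|\frac1N\#\{j:\zeta_j(t)\le x\}-F_\nu(x)\Big|\le\varepsilon
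\]
for all $i$, all $x$ and all $t\le e^{\beta Ns}$.
\end{lemma}

\begin{proof}
Choose $\delta,\gamma>0$ with $\psi\ge s+4\gamma$ on each $[l_\alpha,l_\alpha+2\delta]$. Let $\omega$ be smooth inside $I_\alpha$, equal to minus the logarithm of the distance to the endpoint near each endpoint, and nondecreasing on $[l_\alpha+\delta,r_\alpha)$. Take $b_i=-W_N'(\zeta_i)-\omega'(\zeta_i)/N$. The resulting diffusion has reversible density proportional to
\[
\prod_{i<j}|\zeta_i-\zeta_j|^\beta\prod_ie^{-\beta NW_N(\zeta_i)-\beta\omega(\zeta_i)} .
\]
This vanishes at least linearly at the boundary of the configuration space, so the boundary has zero capacity and is never reached. Start the diffusion in its stationary law, independently of the noise.

Among measures $\tilde\nu$ with the same masses as $\nu$ in the boxes, $\nu$ is the unique minimizer of $\int(2W+U^{\tilde\nu})d\tilde\nu$. Indeed, the excess is $2\int\psi\,d\tilde\nu$ plus the logarithmic energy of $\tilde\nu-\nu$. By the large deviation principle with fixed filling fractions (\cite[Theorem 2.6.1]{agz}, \cite[Theorem 1.2]{bg}), the measure $\frac1N\sum\delta_{\zeta_i}$ lies outside any given neighbourhood of $\nu$ with stationary probability at most $e^{-cN^2}$. The factor $e^{-\beta\omega}$ does not affect this bound, since it is bounded and $\int|\omega|\,d\nu<\infty$.

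Now label the particles in each box at random. Given the others, a particle in $I_\alpha$ has density proportional to $e^{-\beta N\psi_N-\beta\omega}$, where $\psi_N$ is $W_N$ plus the logarithmic potential of the others, each with mass $1/N$. If their empirical measure is close enough to $\nu$ and $N$ is large, then
\[
\psi_N\ge s+3\gamma\ \text{ on }[l_\alpha,l_\alpha+2\delta],\qquad \frac1{\nu(I_\alpha)}\int_{I_\alpha}\psi_N\,d\nu\le\gamma .
\]
The first bound follows by truncating the kernel $-\ln|x-y|$ from above. The second holds because $\nu|_{I_\alpha}$ has a continuous potential. By Jensen's inequality the normalizing integral is at least $ce^{-\beta N\gamma}$. So, for large $N$, the stationary probability that some layer $[l_\alpha,l_\alpha+2\delta]$ is occupied is at most $e^{-\beta N(s+\gamma)}$.

For a stationary reversible diffusion with Dirichlet form $\cD$,
\[
\mathbb P\big(f(\zeta(t))>1\text{ for some }t\le T\big)\le e\,\big(\E f^2+T\cD(f)\big).
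\]
This is the usual capacity bound: if $\tau$ is the hitting time of an open set, then $\E e^{-\tau/T}$ is the minimum of $\E f^2+T\cD(f)$ over functions with $f\ge1$ on that set \cite[Sections 2.1 and 4.2]{fot}. Apply it with $T=e^{\beta Ns}$ and two Lipschitz cutoffs. The first exceeds $1$ when some $[l_\alpha,l_\alpha+\delta]$ is occupied and vanishes when all the double layers are empty. The second is a function of the bounded Lipschitz distance from the empirical measure to $\nu$, vanishing near $\nu$. Both cutoffs and their gradients are polynomially bounded in $N$, so both hitting probabilities tend to zero. Outside the layers $[l_\alpha,l_\alpha+\delta]$ we have $\omega'\ge0$, and the lemma follows.
\end{proof}

\begin{lemma}\label{couple}
Fix $S$ and a bound on the initial positions. There is an $L$, depending only on these and on the constants in {\rm(A)}, such that with probability tending to one all eigenvalues stay in $[-L,L]$ up to time $e^{\beta NS}$. Two such systems, with potentials $V,\tilde V$ and empirical measures $\hr,\tilde\rho_N$, can be coupled so that, with probability tending to one, up to that time
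\begin{equation}\label{contract}
d_+(\hr(t),\tilde\rho_N(t))\le\max\Big\{d_+(\hr(0),\tilde\rho_N(0)),\ L\sup(V'-\tilde V')\Big\}+\frac1N .
\end{equation}
The supremum is over all times and $|x|\le L$.
\end{lemma}

\begin{proof}
Let $L'\ge L_0$ bound the initial positions. Let $\nu$ be a semicircle law on $[y,-L']$, so wide that $|(U^\nu)'|\le v/4$. Use one box $[l,-L']$, with $\psi(x)=\frac v4(y-x)_+$ and $l$ so negative that $\psi(l)>S$. Then $W=\psi-U^\nu$ has slope at least $-v/2\ge V'/2$, and it has smooth approximations with the same property. Lemmas \ref{order} and \ref{fence} with $k=0$ give $\lambda_1\ge l$. Reflection bounds $\lambda_N$.

For the coupling, let $k$ be the least integer such that $k/N$ is at least the maximum in eq.~(\ref{contract}); we may assume $k<N$. Put $\zeta_i=\tilde\lambda_i$ for $i\le N-k$. Then
\[
b_i\le-\tfrac12\tilde V'(\zeta_i)\le-\tfrac12V'(\zeta_i)+\frac k{2LN},
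\]
so Lemma \ref{order} and eq.~(\ref{count}) apply.
\end{proof}

\subsection{Trapping near a Solution}

A fence can be built from any $\nu\in\cS_0$ by removing a mass $D$ from its right end. The removal releases a force of order $D$, which can be spent on raising all the barriers at once.

\begin{proposition}\label{trap}
Let $V$ be independent of time, and fix $s_0,s\ge0$ and $\varepsilon>0$. With probability tending to one, uniformly in the starting point,
\[
d(\hr(t),\nu)\le\max\big\{d(\hr(0),\nu),\ C_0(\sqrt s-\sqrt{s_0})\big\}+\varepsilon
\]
for all $t\le e^{\beta Ns}$ and all $\nu\in\cS_{s_0}$.
\end{proposition}

\begin{proof}
By compactness it is enough to treat one $\nu$, and starting points for which $d(\hr(0),\nu)$ has a limit $d_0$. Fix $D>\max\{d_0,C_0(\sqrt s-\sqrt{s_0})\}$; we may assume $D<1$. I show that $d_+(\hr(t),\nu)\le D+o(1)$ throughout. The opposite bound follows by reflection. Put
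\[
\kappa=\frac D{2L_2},\qquad \phi=\phi_\nu,\qquad \chi(x)=\phi(x)-\kappa\max(x,-L_2).
\]
On $\supp\nu$ we have $\chi'=-\kappa$.

\emph{The gaps.} Consider a gap $(p,q)$ of the support, allowing $p=-\infty$ but not $q=\infty$. Call it \emph{dividing} if $\chi<\chi(q)$ somewhere in it. In that case let $z$ be the largest point of the gap with $\chi(z)=\chi(q)$. It exists because $\chi'(q)<0$, and $z\ge-L_2$ by eq.~(\ref{outer}). We have $\chi\ge\chi(q)$ on $[z,q]$, and $\phi(z)<\phi(q)$.

Let $x_0\in(z,q]$ maximize $\phi$ on $[z,q]$. Then $\phi'(x_0)=0$, also when $x_0=q$, and eq.~(\ref{depth}) gives $\phi(x_0)-\phi(q)\ge s_0$. By Lemma \ref{static},
\[
\phi(x)\ge\phi(x_0)-\tfrac K2(x-x_0)^2\qquad\text{on }[z,q].
\]
Taking $x=q$ gives $q-x_0\ge\sqrt{2s_0/K}$. Therefore, for $0\le u\le x_0-z$,
\[
\chi(x_0-u)-\chi(q)\ge s_0+\kappa\sqrt{2s_0/K}+\kappa u-\tfrac K2u^2 .
\]
The left side vanishes at $u=x_0-z>0$, so $x_0-z\ge2\kappa/K$. In particular there are only finitely many dividing gaps. The point $l=x_0-\kappa/K$ lies in $(z,q)$ and satisfies
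\begin{equation}\label{gain}
\chi\ge\chi(q)\ \text{ on }[l,q],\qquad \chi(l)-\chi(q)\ge\Big(\sqrt{s_0}+\frac\kappa{\sqrt{2K}}\Big)^2>s ,
\end{equation}
because $\kappa/\sqrt{2K}=D/C_0$. If the unbounded left gap is not dividing, eq.~(\ref{gain}) holds there for every sufficiently negative $l$, by eq.~(\ref{outer}).

\emph{The boxes.} The bounded dividing gaps cut the support into finitely many pieces. To a piece with first point $q$ and last point $r$ attach the box $[l,r]$, with $l$ from eq.~(\ref{gain}). The boxes are disjoint. Within a piece, $\chi'<0$ on the support, and on each gap $\chi$ is at least its value at the right end of the gap. Integrating $\chi'$ shows that $\chi(y)=\min_{[l,y]}\chi$ for every $y$ in the piece. Hence
\[
\psi(x)=\chi(x)-\min_{[l,\max(x,q)]}\chi
\]
is continuous and nonnegative on the box and vanishes on the piece. Also $\psi(l)>s$, and $\psi-\chi$ is nondecreasing.

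Split $\nu=\nu_1+\nu_2$, where $\nu_2$ is the rightmost part, of mass $D$. Let $x_D=\max\supp\nu_1$. Keep the boxes that meet $\supp\nu_1$ and cut the last one at $x_D$. On them put $W=\psi-U^{\nu_1}$. Then
\[
W-\tfrac12V=(\psi-\chi)+\big(U^{\nu_2}-\kappa\max(x,-L_2)\big).
\]
Both terms are nondecreasing on each box, since $(U^{\nu_2})'$ is positive to the left of $x_D$ and at least $\kappa$ on $[-L_2,x_D)$. So $W$ is a uniform limit of $C^2$ functions with $W_N'\ge V'/2$.

\emph{The comparison.} Apply Lemma \ref{fence} to $\nu_1$, with $k/N\to D$. With probability tending to one, eq.~(\ref{count}) holds at time zero: for $x\ge x_D$ its right side is $1$, and for $x<x_D$ it is $D+F_\nu(x)+o(1)$, while $D>d_0$. By Lemma \ref{order} it holds up to time $e^{\beta Ns}$. This gives $F_{\hr(t)}\le D+F_{\nu_1}+o(1)\le D+F_\nu+o(1)$.
\end{proof}

\section{Escape From Shallow Solutions}

\begin{proposition}\label{escape}
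Assume {\rm(A)} and {\rm(I)}. The flow $m_t$ has a limit point in $\cS_0$ as $t\to\infty$. For each $s>0$, $d(\hr(e^{\beta Ns}),\cS_s)\to0$ in probability.
\end{proposition}

\subsection{Choice of a Good Time}

Let $f_t$ be the density of $\lambda(t)$ with respect to $\Pi$, and put
\[
Y=\frac1{N^3}\sum_{i<j}\frac{j-i}{\lambda_j-\lambda_i}.
\]
I claim that for every $T\ge2$ there is a deterministic $t\in[T/2,T]$, depending on $N$, at which
\begin{equation}\label{good}
\E\int x^2d\hr\le C,\qquad \E Y\le C,\qquad \cD(\sqrt{f_t})\le CN^2/T,
\end{equation}
with $C$ independent of $N$ and $T$.

The drift of $\frac1N\sum\lambda_i^2$ is $1+O(1/N)-\frac1N\sum\lambda_iV'(\lambda_i)$. With (A) this bounds the second moment at all times, and also under $\Pi$. It bounds the time average of $\E\frac1N\sum|V'(\lambda_i)|$ as well. The drift of $N^{-2}\sum i\lambda_i$ is $Y-\frac1{2N^2}\sum iV'(\lambda_i)$, so $\int_0^T\E Y\,dt\le CT$.

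For the last bound use coupling by change of measure \cite{atw}. Let $x=\lambda(0)$ and start $\tilde\lambda$ at $y$, with the same noise. Give it an extra drift of size $(K+1)|x-y|$, directed towards $\lambda$, until the two meet. Since $\nabla^2H\ge-K$, they meet by time $1$. By Girsanov's theorem the extra drift causes no collisions, and the relative entropy of the time one law from $x$ with respect to that from $y$ is at most $\frac{\beta N}4(K+1)^2|x-y|^2$. Averaging over $y$ with law $\Pi$ and using convexity gives $\int f_1\ln f_1\,d\Pi\le CN^2$. Entropy dissipation now gives
\[
4\int_1^\infty\cD(\sqrt{f_t})\,dt\le CN^2,
\]
and eq.~(\ref{good}) follows from Markov's inequality in $t$.

At such a time the Schwinger--Dyson equation nearly holds. Let $A=A_\xi(\hr)$ and $h=\frac1N\sum\Xi(\lambda_i)$, where $\Xi'=\xi$. The generator $\mathcal L$ satisfies $\mathcal Lh=\frac12A+O(1/N)$. The function $A$ is bounded, and $|\nabla h|$ and $|\nabla A|$ are $O(N^{-1/2})$. Integration by parts, justified by truncating $f_t$, gives
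\[
\int f_tA\,\mathcal Lh\,d\Pi=-\frac1{\beta N}\int\nabla(f_tA)\cdot\nabla h\,d\Pi .
\]
Since $\int|\nabla f_t|\,d\Pi\le2(\beta N\cD(\sqrt{f_t}))^{1/2}$, we obtain
\begin{equation}\label{nearSD}
\E A_\xi(\hr(t))^2\le C_\xi\,(N^{-1}+T^{-1/2}).
\end{equation}
Let $N\to\infty$ and then $T\to\infty$, along subsequences. The second moments are bounded and $A_\xi$ is weakly continuous, so $m_t$ has a limit point in $\cS_0$.

\subsection{Moving One Eigenvalue}

Now take $T=e^{\beta Ns}$ and call the good time $t_N$. The pairs $(\hr(t_N),Y)$ are tight, and by eq.~(\ref{nearSD}) the first component of any limit lies in $\cS_0$. I show that for each $\nu\in\cS_0$ with $\Delta(\nu)<s$, and each $\Lambda$, there is a weak neighbourhood $\mathcal U$ of $\nu$ with
\begin{equation}\label{exclude}
\mathbb P\big(\hr(t_N)\in\mathcal U,\ Y\le\Lambda\big)\to0 .
\end{equation}
A countable covering then shows that every limit lies in $\cS_s$. Proposition \ref{trap} with $s_0=s$ carries this conclusion from $t_N$ to $e^{\beta Ns}$, which proves Proposition \ref{escape}.

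Write $\phi=\phi_\nu$ and take $y,z$ in eq.~(\ref{depth}) with climb less than $s$, say with $y<z$. For some $\gamma,\delta>0$ and all $|w'-y|\le\delta$,
\begin{equation}\label{climb}
\phi(w)-\phi(w')\le
\begin{cases}
s-2\gamma,&w\in J:=[y-2\delta,z+2\delta],\\
-2\gamma,&|w-z|\le2\delta .
\end{cases}
\end{equation}

If $Y\le\Lambda$, all spacings are at least $N^{-3}/\Lambda$, and an interval of length $r$ holds at most $1+N(6\Lambda r)^{1/3}$ eigenvalues. Put $\eta=N^{-10}$ and
\[
\phi_N(w)=\tfrac12V(w)-\frac1N\sum_j\ln\max(|w-\lambda_j|,\eta).
\]
By the counting bound, replacing $\eta$ with a fixed $\eta_0$ changes $\phi_N$ by at most $C(\Lambda\eta_0)^{1/3}+O(N^{-1}\ln N)$. With the cutoff $\eta_0$, differences of $\phi_N$ between points of $J$ are integrals against $\hr$ of uniformly bounded, uniformly Lipschitz functions. We can therefore choose $\mathcal U$ so that, for large $N$, on the event in eq.~(\ref{exclude}) these differences are within $\gamma/2$ of those of $\phi$. We can also arrange that some $\lambda_i$ lies within $\delta$ of $y$.

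We would like to move this eigenvalue to $z$, but the density of $\Pi$ vanishes whenever it meets another. So treat the eigenvalues as hard rods of length $\eta$, one of them marked. The marked rod moves to the right at unit speed. When it touches the next rod, it stops and hands over the mark and the motion. Call this flow $\Phi_u$. In the coordinates $\lambda_j-j\eta$ it translates the marked point and reorders, so it preserves Lebesgue measure times counting measure on the mark.

Let $\mathcal B$ be the set of marked configurations $X=(\lambda,i)$ with $\hr\in\mathcal U$, $Y\le\Lambda$ and $|\lambda_i-y|\le\delta$. Let $\ell=z-y$. For $0\le u\le\ell$, the marked rod of $\Phi_uX$ is at $w_u=\lambda_i+u+O(N\eta)$. The others are at the points $\lambda_j$, $j\ne i$, each shifted by $0$ or $-\eta$. The spacing bound gives
\[
H(\Phi_uX)-H(X)=\phi_N(w_u)-\phi_N(\lambda_i)+O(N^{-1}\ln N).
\]
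By eq.~(\ref{climb}) this is at most $s-\gamma$ for all $u\le\ell$, and at most $-\gamma$ for $u=\ell$. For $h=\sqrt{f_{t_N}}$,
\[
h(X)^2\le2h(\Phi_\ell X)^2+2\ell\int_0^\ell|\nabla h|^2(\Phi_uX)\,du .
\]
Multiply by the density of $\Pi$ at $X$, integrate over $\mathcal B$, and change variables by the flow. The probability in eq.~(\ref{exclude}) is at most
\[
2Ne^{-\beta N\gamma}+2\ell^2\beta N^2e^{\beta N(s-\gamma)}\cD(h).
\]
By eq.~(\ref{good}) this tends to zero. \qed

\section{The Aging Solution}

\begin{proof}[Proof of Theorem \ref{main}]
By Proposition \ref{escape}, $m_{t_n}\to\rho_0\in\cS_0$ along some $t_n\to\infty$. Start Proposition \ref{trap} at time $t_n$, with $s_0=0$. For each $s>0$, in probability,
\begin{equation}\label{layer}
\sup_{t_n\le t\le e^{\beta Ns}}d(\hr(t),\rho_0)\le\max\{d(m_{t_n},\rho_0),C_0\sqrt s\}+o(1).
\end{equation}
Letting $N\to\infty$ at fixed $t$, and then $s\to0$, gives $d(m_t,\rho_0)\le d(m_{t_n},\rho_0)$ for $t\ge t_n$. This proves (a).

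We may assume $1\le T_N\le N$. Put $X_N(s)=\hr(\max(T_N,e^{\beta Ns}))$. By eq.~(\ref{layer}), $X_N(0)\to\rho_0$. By Proposition \ref{escape}, $d(X_N(s),\cS_s)\to0$ for each $s>0$. The Markov property and Proposition \ref{trap} then give, for fixed $s<s'$,
\[
\sup_{s\le u\le s'}d(X_N(u),X_N(s))\le C_0(\sqrt{s'}-\sqrt s)+o(1)
\]
in probability. So the $X_N$ are tight as weakly continuous paths. Every limit $\rho$ almost surely starts at $\rho_0$, has the stated modulus of continuity, satisfies (i), and, again by Proposition \ref{trap}, satisfies
\begin{equation}\label{strong}
d(\rho_{s'},\nu)\le\max\big\{d(\rho_s,\nu),\ C_0(\sqrt{s'}-\sqrt{s_0})\big\}\qquad(s\le s',\ \nu\in\cS_{s_0}).
\end{equation}
These properties hold first for rational parameters. They extend to all parameters because $\rho$ is continuous, $\Delta$ is upper semicontinuous, and the sets $\cS_s$ decrease. For $s'\le s_0$, eq.~(\ref{strong}) is (ii).

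Let $\tilde\rho$ be any family satisfying (i) and (ii) with $\tilde\rho_0=\rho_0$. Fix $s$ and put $s_j=(j/n)^2s$. Advance the two families in turn:
\[
d(\tilde\rho_{s_{j+1}},\rho_{s_{j+1}})\le d(\tilde\rho_{s_j},\rho_{s_{j+1}})\le\max\big\{d(\tilde\rho_{s_j},\rho_{s_j}),\ C_0\sqrt s/n\big\}.
\]
The first step is (ii) for $\tilde\rho$, with $\nu=\rho_{s_{j+1}}$. The second is eq.~(\ref{strong}) for $\rho$, with $\nu=\tilde\rho_{s_j}$. The errors enter through a maximum and do not add, so $d(\tilde\rho_s,\rho_s)\le C_0\sqrt s/n$ for every $n$. Thus $\tilde\rho=\rho$. Neither $\rho_0$ nor the two rules involve $\beta$, and (b) is proved.

In particular the limit is deterministic and is the same along all subsequences. It takes values in $\cS_0$, so locally uniform weak convergence to it implies (c).
\end{proof}

For a waiting time $t_w=e^{\beta Ns_w}$ and a further time $t=e^{\beta Ns}$, with $s_w,s>0$, the theorem gives
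\[
d\big(\hr(t_w),\hr(t_w+t)\big)\to d\big(\rho_{s_w},\rho_{\max(s_w,s)}\big).
\]
This is aging on a logarithmic clock. The density is frozen until the elapsed time matches the age of the system on the exponential scale. Any later change is continuous in $\ln t/N$, so there are no macroscopic avalanches.

\section{Slow Driving and Hysteresis}

Write $R_s^Vm=\rho_s$ for the map defined by Theorem \ref{main}. Its values lie in $\cS_s=\cS_s(V)$, and by Proposition \ref{trap} it fixes each point of that set. Apply eq.~(\ref{contract}) to the quantiles of $m$ and $\tilde m$, with $i/N^2$ added to the $i$th to separate them. This gives
\begin{equation}\label{monotone}
d_+(R_s^Vm,R_s^{\tilde V}\tilde m)\le d_+(m,\tilde m)\qquad\text{if }V'\le\tilde V' .
\end{equation}
So $R_s^V$ preserves order and does not increase $d$. Since $\delta_{L_1}\succeq\nu\succeq\delta_{-L_1}$ for all $\nu\in\cS_s$, the set $\cS_s$ has a greatest and a least element,
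\[
\nu_s^\pm(V)=R_s^V\delta_{\pm L_1}.
\]

Now let the potential change over a time $e^{\beta Ns}$. Examples are a field $V+\sigma(\tau)x$, and cooling, $V/T(\tau)$ with $T(\tau)>0$.

\begin{theorem}\label{driven}
Let $\beta\ge1$ and $s>0$, and assume {\rm(I)}. Let $V_\tau$, $0\le\tau\le1$, satisfy {\rm(A)} with common constants, with $V_\tau'(x)$ and $V_\tau''(x)$ jointly continuous. In eq.~(\ref{sde}) use $V_\tau$ at time $t=\tau e^{\beta Ns}$. Then for each $\tau\in(0,1]$, $\hr(\tau e^{\beta Ns})$ converges in probability, for $d$, to
\begin{equation}\label{product}
\rho^\tau=\lim R_s^{V_{\tau_n}}\cdots R_s^{V_{\tau_1}}m\ \in\ \cS_s(V_\tau).
\end{equation}
The limit is over partitions $0=\tau_0<\dots<\tau_n=\tau$ with mesh tending to zero.

If $V_\tau'$ is nondecreasing in $\tau$ and $m\succeq\nu_s^+(V_0)$, then $\rho^\tau=\nu_s^+(V_\tau)$. If $V_\tau'$ is nonincreasing in $\tau$ and $\nu_s^-(V_0)\succeq m$, then $\rho^\tau=\nu_s^-(V_\tau)$.
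\end{theorem}

\begin{proof}
For a partition $P$, let $\rho^P$ be the product in eq.~(\ref{product}). Consider the dynamics that uses $V_{\tau_j}$ throughout the $j$th step. Each step lasts $e^{\beta N(s+o(1))}$, and by Lemma \ref{couple} the eigenvalues stay bounded. Theorem \ref{main}(c) and the Markov property show that its final empirical measure tends to $\rho^P$.

Let $\varepsilon_P$ be the largest difference between the derivatives of the true and the stepped potentials on $[-L,L]$. It tends to zero with the mesh. Apply eq.~(\ref{contract}) once in each direction. Since $\rho^P$ is deterministic, the two couplings together give
\[
d\big(\hr(\tau e^{\beta Ns}),\rho^P\big)\le L\varepsilon_P+o(1)
\]
in probability. Hence $d(\rho^P,\rho^{P'})\le L(\varepsilon_P+\varepsilon_{P'})$. The products converge in the compact set $\cS_s(V_\tau)$, and $\hr$ has the same limit.

If $V_\tau'$ is nondecreasing in $\tau$, eq.~(\ref{monotone}) gives $\nu_s^+(V_{\tau_{j-1}})\succeq\nu_s^+(V_{\tau_j})$. Any measure to the right of the greatest element of $\cS_s$ is sent by $R_s$ to that element. By induction $\rho^P=\nu_s^+(V_\tau)$. The other case is the mirror image.
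\end{proof}

Formula (\ref{product}) is unchanged by an increasing reparametrization of $\tau$. The driving rate matters only through the exponent $s$.

\section{The Double-Well $M^4$ Matrix Model}

Take $V(x)=-\frac\mu2x^2+\frac g4x^4$ with $g>0$ and $\mu>2\sqrt g$. The equilibrium density lives on $a\le|x|\le b$, where $a^2=(\mu-2\sqrt g)/g$ and $b^2=(\mu+2\sqrt g)/g$. Define $\vartheta>0$ and $s_*$ by
\[
\mu=2\sqrt g\cosh\vartheta,\qquad s_*=\tfrac14(\sinh2\vartheta-2\vartheta).
\]
Let $\bar x(\nu)=\int x\,d\nu$ and $\cM(s)=\bar x(\nu_s^+)$. Let $\mathbf K(k)$ be the complete elliptic integral of the first kind with modulus $k$.

\begin{theorem}\label{quartic}
The function $\cM$ is continuous and nonincreasing. It is positive for $s<s_*$ and zero for $s\ge s_*$, and
\begin{equation}\label{loglaw}
\cM(s)\sim\frac b{\mathbf K(a/b)}\,(s_*-s)\qquad\text{as }s\uparrow s_* .
\end{equation}
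Let $\beta\ge1$ and $s>0$, and assume {\rm(I)}. The following limits hold in probability.

{\rm(a)} With $\bar x_0=\bar x(\rho_0)$,
\[
\frac1N\sum_i\lambda_i(e^{\beta Ns})\to\mathrm{sgn}(\bar x_0)\min\{|\bar x_0|,\cM(s)\}.
\]

{\rm(b)} Add $\sigma x$ to $V$ and bring $\sigma$ linearly from $\mp\sigma_0$ to $0$ in a time $e^{\beta Ns}$, where $\sigma_0=\sigma_0(\mu,g)$ is large enough. Whatever $m$ is, the final value of $\frac1N\sum_i\lambda_i$ tends to $\pm\cM(s)$.
\end{theorem}

\begin{proof}
\emph{The solutions are ordered by their means.} In this step a linear term in $V$ is allowed. Let $\nu,\tilde\nu\in\cS_0$, and suppose that $u=F_\nu-F_{\tilde\nu}$ has a positive maximum. Let $[p,q]$ be a component of the set where it is attained. Then $p\in\supp\nu$ and $q\in\supp\tilde\nu$. On $[p,q]$, integration by parts gives
\[
\phi_{\tilde\nu}'(x)-\phi_\nu'(x)=\int\frac{u(x)-u(y)}{(x-y)^2}\,dy>0 .
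\]
The two densities agree on $[p,q]$, so by Lemma \ref{static} both vanish there. Moreover
\begin{equation}\label{signs}
\phi_\nu'(p)=0<\phi_{\tilde\nu}'(p),\qquad \phi_\nu'(q)<0=\phi_{\tilde\nu}'(q).
\end{equation}
Thus $Q_\nu-Q_{\tilde\nu}$ is negative at $p$ and positive at $q$. By eq.~(\ref{Q}) it is affine, with slope $g(\bar x(\tilde\nu)-\bar x(\nu))$, so $\bar x(\tilde\nu)>\bar x(\nu)$. In other words, $\bar x(\nu)\ge\bar x(\tilde\nu)$ implies $\nu\succeq\tilde\nu$. In particular the mean determines the solution.

The set $\cS_s$ is the image of a convex set under the continuous map $R_s$, so it is connected. For the symmetric potential it therefore consists of the solutions with means in $[-\cM(s),\cM(s)]$. By uniqueness in Theorem \ref{main}, $\rho_s=R_s\rho_0$. Since $R_s$ preserves order and fixes $\cS_s$, it sends the mean to the nearest point of that interval. With the confinement in Lemma \ref{couple} this proves (a). The function $\cM$ is nonincreasing because the sets $\cS_s$ decrease, and continuous by Theorem \ref{main}(b).

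\emph{The solutions near equilibrium.} We have
\[
\tfrac14V'(z)^2-gz^2=\tfrac14g^2z^2(z^2-a^2)(z^2-b^2).
\]
For small $\bar x$ the implicit function theorem gives $z_0=O(\bar x)$ and $c=O(\bar x^2)$, analytic in $\bar x$, such that
\[
Q(z):=\tfrac14V'(z)^2-gz^2-g\bar xz-c=\tfrac14g^2(z-z_0)^2P(z).
\]
Here $P$ is monic, with four simple real zeros near $\pm a,\pm b$. The function
\[
G(z)=\tfrac12V'(z)-\tfrac g2(z-z_0)\sqrt{P(z)}=\frac1z+\frac{\bar x}{z^2}+\cdots
\]
is the Stieltjes transform of a positive two-cut density, and its real part on the cuts is $V'/2$. So this density is the member of $\cS_0$ with mean $\bar x$.

Its effective potential is constant on each cut, increases away from the outer edges, and has a single maximum, at $z_0$, in the gap $(p,q)$. The barriers seen from the two cuts are
\[
h_+=\int_{z_0}^q\sqrt Q\,dx,\qquad h_-=\int_p^{z_0}\sqrt Q\,dx .
\]
When they differ, the depth is the smaller one. At $\bar x=0$ both equal
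\[
\frac12\int_0^ax\sqrt{(\mu-gx^2)^2-4g}\;dx=s_* .
\]
The integrands vanish at the endpoints, so
\[
\frac{dh_\pm}{d\bar x}\Big|_{\bar x=0}=\mp\int_0^a\frac{dx}{\sqrt{(a^2-x^2)(b^2-x^2)}}=\mp\frac{\mathbf K(a/b)}b .
\]
For small $\bar x\ne0$ the depth is therefore $s_*-\mathbf K(a/b)|\bar x|/b+O(\bar x^2)$. Since the means in $\cS_s$ fill an interval, this shows that $\cM(s)>0$ exactly for $s<s_*$, and it gives eq.~(\ref{loglaw}).

\emph{Removing the field.} For $\sigma$ sufficiently negative, the moment argument of Lemma \ref{static} confines all members of $\cS_0$ to a right half-line on which $V$ is convex. Then eq.~(\ref{signs}) is impossible, because $\phi_\nu$ is convex on $[p,q]$. So $\cS_0$ is a single point, and for a fine partition the first factor in eq.~(\ref{product}) sends any $m$ to $\nu_s^+(V_{\tau_1})$. The induction in the proof of Theorem \ref{driven} shows that the final state is $\nu_s^+(V)$. Reflection gives the other sign in (b).
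\end{proof}

With $t_*=e^{\beta Ns_*}$, eq.~(\ref{loglaw}) says that in the last stage of the relaxation from an asymmetric $\rho_0$, taking $N\to\infty$ first,
\[
\Big|\frac1N\mathrm{Tr}\,M(t)\Big|\approx\frac b{\mathbf K(a/b)}\,\frac{\ln(t_*/t)}{\beta N}.
\]
Part (b) is a dynamical counterpart of the numerical procedure in ref.~\cite{deo}, where a linear term is switched off gradually. Here the density itself stays asymmetric, and it does so exactly when $s<s_*$.

\section{Conclusions}

For $\beta\ge1$ and under (A) and (I), the large $N$ eigenvalue density of a one-matrix model has been determined from times of order one through every exponential time scale. It first relaxes to a solution of the Schwinger--Dyson equation. It is then carried along by the shrinking sets $\cS_s$, with $s=(\ln t)/(\beta N)$, until it reaches equilibrium. In the two-cut phase of the $M^4$ model this gives logarithmic relaxation, aging and hysteresis. In this dynamical sense the suggestion of ref.~\cite{deo} is confirmed.

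The results concern the density and the exponential order of the time. Fluctuations about $\rho_s$ and the prefactors of the tunnelling times are not treated. Potentials with a logarithmic singularity, such as the Penner potentials, lie outside (A). The proof also relies on the ordering of the eigenvalues, so models with several matrices, and the Ising matrix model of ref.~\cite{ckpr}, will need a different argument.

\begin{thebibliography}{99}

\bibitem{ckpr} L. F. Cugliandolo, J. Kurchan, G. Parisi and F. Ritort, Matrix models as solvable glass models, Phys. Rev. Lett. 74 (1995) 1012.

\bibitem{deo} N. Deo, Glassy random matrix models, arXiv:cond-mat/0204072.

\bibitem{bdjt} R. C. Brower, N. Deo, S. Jain and C.-I Tan, Symmetry breaking in the double-well hermitian matrix models, Nucl. Phys. B405 (1993) 166.

\bibitem{deo2} N. Deo, Counting multiple solutions in glassy random matrix models, arXiv:cond-mat/0303521.

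\bibitem{rs} L. C. G. Rogers and Z. Shi, Interacting Brownian particles and the Wigner law, Probab. Theory Related Fields 95 (1993) 555.

\bibitem{bs} P. Biane and R. Speicher, Free diffusions, free entropy and free Fisher information, Ann. Inst. H. Poincar\'e Probab. Statist. 37 (2001) 581.

\bibitem{llx} S. Li, X.-D. Li and Y.-X. Xie, On the law of large numbers for the empirical measure process of generalized Dyson Brownian motion, J. Stat. Phys. 181 (2020) 1277.

\bibitem{bo} R. J. Berman and M. \"Onnheim, Propagation of chaos for a class of first order models with singular mean field interactions, SIAM J. Math. Anal. 51 (2019) 159.

\bibitem{dgm} C. Donati-Martin, B. Groux and M. Ma\"\i da, Convergence to equilibrium in the free Fokker--Planck equation with a double-well potential, Ann. Inst. H. Poincar\'e Probab. Statist. 54 (2018) 1805.

\bibitem{david} F. David, Phases of the large $N$ matrix model and non-perturbative effects in 2d gravity, Nucl. Phys. B348 (1991) 507.

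\bibitem{bde} G. Bonnet, F. David and B. Eynard, Breakdown of universality in multi-cut matrix models, J. Phys. A 33 (2000) 6739.

\bibitem{shch} M. Shcherbina, Fluctuations of linear eigenvalue statistics of $\beta$ matrix models in the multi-cut regime, J. Stat. Phys. 151 (2013) 1004.

\bibitem{bg} G. Borot and A. Guionnet, Asymptotic expansion of $\beta$ matrix models in the multi-cut regime, Forum Math. Sigma 12 (2024); arXiv:1303.1045.

\bibitem{fw} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.

\bibitem{ak} P. W. Anderson and Y. B. Kim, Hard superconductivity: theory of the motion of Abrikosov flux lines, Rev. Mod. Phys. 36 (1964) 39.

\bibitem{moreau} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, J. Differential Equations 26 (1977) 347.

\bibitem{sniady} P. \'Sniady, Random regularization of Brown spectral measure, J. Funct. Anal. 193 (2002) 291.

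\bibitem{bdll} C. Bertucci, M. Debbah, J.-M. Lasry and P.-L. Lions, A spectral dominance approach to large random matrices, J. Math. Pures Appl. 164 (2022) 27.

\bibitem{gpv} M. Z. Guo, G. C. Papanicolaou and S. R. S. Varadhan, Nonlinear diffusion limit for a system with nearest neighbor interactions, Comm. Math. Phys. 118 (1988) 31.

\bibitem{kruzkov} S. N. Kru\v zkov, First order quasilinear equations in several independent variables, Math. USSR Sb. 10 (1970) 217.

\bibitem{cl} E. C\'epa and D. L\'epingle, Diffusing particles with electrostatic repulsion, Probab. Theory Related Fields 107 (1997) 429.

\bibitem{agz} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.

\bibitem{fot} M. Fukushima, Y. Oshima and M. Takeda, \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed., de Gruyter, 2011.

\bibitem{atw} M. Arnaudon, A. Thalmaier and F.-Y. Wang, Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below, Bull. Sci. Math. 130 (2006) 223.

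\end{thebibliography}

\end{document}
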